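# THE LINEAR ORACLE COMPLEXITY OF PSEUDO-CONVEX MINIMIZATION ON CONVEX COMPACT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smooth function $f$ is to be minimized on a convex compact set $C\subset\mathbb R^n$ on which it is pseudo-convex. The set is accessible only through contact points, that is, maximizers of linear functions. An algorithm is given which solves every normalized problem to accuracy $\varepsilon$ with $O(n^2\log(2n/\varepsilon))$ contact points. Only oracle calls are counted. For large $n$ and $\varepsilon\le n^{-3}$, this order is optimal among deterministic algorithms, even if $f$ is known in advance. For a known convex $f$, the count is only linear in $n$. The same lower bound holds for randomized algorithms which never leave $C$, even if $f$ is pseudo-convex on the whole space.

## KEY WORDS

Pseudo-convex functions, Support functions, Linear convergence, Oracle complexity.

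## 1. INTRODUCTION

We study the cost of solving

$$\mathbf P:\qquad \min_{x\in C} f(x), \tag{1.1}$$

where $C\subset\mathbb R^n$ is convex and compact, and $f$ is continuously differentiable and pseudo-convex on $C$. All that can be computed about $C$ is a *contact point* $t(p)\in\arg\max_{x\in C}\langle p,x\rangle$ for any given $p$.

Such sets occur in the search direction problems of semi-infinite optimization, where each contact point may cost a singular value computation [1]. Pseudo-convex costs occur in fractional programming. A convex function divided by an affine one is pseudo-convex where the denominator is positive. We therefore distinguish pseudo-convexity on $C$, as in [2], from pseudo-convexity on the whole space, as in [1].

We first recall the earlier work. The Frank-Wolfe algorithm [3] needs $O(1/\varepsilon)$ contact points for smooth convex costs, in any dimension, and Martínez-Rubio [4] extends this to quasar-convex costs. Von Hohenbalken [5] treats pseudo-convex costs on polytopes. Higgins and Polak [1] modify his method so that it converges on every convex compact set, and suggest that it converges linearly under suitable conditions. Lacoste-Julien and Jaggi [6] prove linear rates for related methods with strongly convex costs on polytopes.

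For convex costs, cutting plane methods give bounds logarithmic in $1/\varepsilon$ [7,8,9,10]. For **P**, one can nest two cutting plane methods, with the inner one testing feasibility as in [11]. On well-rounded sets this takes about $n^2\log^2(1/\varepsilon)$ contact points, which is not a linear rate. The lower bounds of Jaggi [12] and Lan [13] never exceed order $n$. The recent bounds of [14,15,16] concern regret under changing costs. We know of no earlier lower bound for **P** that is superlinear in $n$.

In this paper we show that a linear rate is always attainable, and that its best possible ratio for deterministic algorithms is $1-\Theta(n^{-2})$ per contact point. Theorem 3.2 gives the upper bound $O(n^2\log(2n/\varepsilon))$ for normalized problems. Its algorithm is deterministic and *feasible*, meaning that it evaluates $f$ only on $C$. For normalized problems and large $n$, we prove these lower bounds.

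| Theorem | Algorithms | $f$ pseudo-convex on | Accuracy | Contact points |
|---|---|---|---|---|
| 5.3 | deterministic, $f$ known | $C$ | $\varepsilon\le n^{-3}$ | $\Omega(n^2\log(1/\varepsilon))$ |
| 5.4 | randomized, feasible | $\mathbb R^n$ | $\varepsilon\le n^{-3}$ | $\Omega(n^2\log(1/\varepsilon))$ |
| 5.5 | deterministic, at most $e^{n/30}$ evaluations | $C$ | $10^{-10}$ | $\Omega(n^2/\log n)$ |
| A.1 | randomized, $f$ known | $C$ | $n^{-40}$ | $\Omega(n^2)$ |

The first two match the upper bound. Thus passing from convex to pseudo-convex costs multiplies the complexity by a factor of order at least $n$ (see Remark 3.3). The third shows that the dimension-free Frank-Wolfe bound has no deterministic counterpart for **P**.

Our algorithm computes centroids of polytopes, and we do not bound its arithmetic cost. We make no claim about a linear rate for the algorithm of [1] itself.

## 2. PRELIMINARIES

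We write $co\,A$ for the convex hull, $|A|$ for the volume, and $A^\circ\triangleq\{p\mid\langle p,x\rangle\le1\text{ for all }x\in A\}$ for the polar of $A$. Let $\mathbf B$ be the closed ball of radius 2 about the origin. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and "large $n$" means that $n$ exceeds an absolute constant.

**Definition 2.1:** A function $f\in C^1(\mathbb R^n)$ is *pseudo-convex on* a convex set $X$ if $x,y\in X$ and $\langle\nabla f(x),y-x\rangle\ge0$ imply $f(y)\ge f(x)$. ■

**Definition 2.2:** A *problem* consists of a nonempty convex compact set $C$, a function $f$ pseudo-convex on $C$, and a contact map $t$ for $C$, which may break ties in any way. It is *normalized* if $C\subset\mathbf B$, $\|\nabla f\|\le1$, and $\nabla f$ is 1-Lipschitz on $\mathbb R^n$. An *$\varepsilon$-solution* is a point $x\in C$ with $f(x)\le\min_Cf+\varepsilon$. ■

**Definition 2.3:** An *algorithm* adaptively makes finitely many calls to $t$ and evaluations of $(f,\nabla f)$, at arbitrary points, and then outputs a point. All other computation is free. It *finds $\varepsilon$-solutions with $N$ contact points* on a class of problems if, on each of them, it calls $t$ at most $N$ times and outputs an $\varepsilon$-solution. A randomized algorithm need only succeed with probability $1/2$. An algorithm is *feasible* on the class if its evaluation points and output lie in $C$ for every problem in the class and every random outcome. ■

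For a convex body $S$ with centroid $c$, let $s(p)$ be the standard deviation of $\langle p,X\rangle$, where $X$ is uniform in $S$. Put $\|v\|_S\triangleq\max_{p\ne0}\langle p,v\rangle/s(p)$.

**Theorem 2.1:** ([17]; [18, Lemma 5.5]) Every closed half-space containing $c$ contains at least the fraction $1/e$ of $S$. For $p\ne0$, the density of $\langle p,X\rangle$ is at most $1/s(p)$. ■

The first assertion below is due to Bertsimas and Vempala [19].

**Proposition 2.2:** Let $\|a-c\|_S\le1/9$ and $p\neq0$, and let $S'\triangleq\{x\in S\mid\langle p,x-a\rangle\le0\}$ have centroid $c'$. Then $1/4\le|S'|/|S|\le3/4$, and for all $y$,

$$\|y-c'\|_{S'}\le14\,(\|y-c\|_S+2). \tag{2.1}$$

**Proof:** Moving the cut from $c$ to $a$ changes each fraction by at most $1/9$, and $1/e-1/9>1/4$.

Hence, for $q\ne0$, the density of $\langle q,\cdot\rangle$ on $S'$ is at most $4/s(q)$. A density bounded by $M$ has variance at least $1/(12M^2)$, so the standard deviation on $S'$ is at least $s(q)/14$. Also, the mean of $\langle q,x-c\rangle^2$ on $S'$ is at most $4s(q)^2$, so $\|c'-c\|_S\le2$. These two facts give (2.1). ■

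The following initialization is in the manner of Betke and Henk [20].

**Proposition 2.3:** With $2n+1$ contact points one can find $d\triangleq\dim C$, affine coordinates on the affine hull of $C$ in which $C\subset[-1,1]^d$, and a simplex $P_0\subset C$ of volume $1/d!$ in these coordinates.

**Proof:** Let $x_0$ be any contact point and let $E=\{0\}$. For $i=1,\dots,n$, choose $p_i\ne0$ orthogonal to the subspace $E$ and compute $t(\pm p_i)$. If $\langle p_i,\cdot\rangle$ is constant on $C$, adjoin $p_i$ to $E$. Otherwise let $x_i$ be the one of these two points with the larger $|\langle p_i,x_i-x_0\rangle|$, adjoin $x_i-x_0$ to $E$, and set

$$\xi_i(x)\triangleq\langle p_i,x-x_0\rangle/\langle p_i,x_i-x_0\rangle .$$

The $n$ adjoined vectors are independent, and those of the first kind are orthogonal to $C-x_0$. Hence the second case occurs exactly $d$ times. We have $|\xi_i|\le1$ on $C$, and the matrix $(\xi_i(x_j))$ is triangular with unit diagonal. Let $P_0$ be the convex hull of $x_0$ and the $x_i$. ■

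## 3. ALGORITHM

We work in the coordinates of Proposition 2.3 and assume $d\ge1$. The algorithm keeps a localization set $S$, a polytope $P\subset C$, and a point $y$ interior to $P$. It moves $y$ toward the centroid of $S$ and evaluates $f$ when $y$ is close enough.

**Algorithm 3.1**

*Data:* An integer $K\ge1$.

*Step 0:* Set $S=[-1,1]^d$ and $P=P_0$. Let $y$ be the centroid of $P_0$.

*Step 1:* Let $c$ be the centroid of $S$. If $\|y-c\|_S>1/9$, go to Step 3.

*Step 2:* Evaluate $f(y)$ and $\nabla f(y)$. If $\nabla f(y)=0$, output $y$. Otherwise cut $S$ by $\langle\nabla f(y),x-y\rangle\le0$ and go to Step 4.

*Step 3:* Update $(P,y)$ by Subprocedure 3.1. If it also returns a vector $p$, cut $S$ by $\langle p,x-c\rangle\le0$.

*Step 4:* If $K$ cuts have been made, output the best evaluated point. Otherwise go to Step 1. ■

**Subprocedure 3.1**

*Data:* $P$, $y$, $c$. Put $v\triangleq c-y$.

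*Step 1:* Let $Q\triangleq(P-y)^\circ$ and $h\triangleq\max_{q\in Q}\langle q,v\rangle$. If $h\le2$, return $(P,\,y+v/4)$.

*Step 2:* Let $p$ be the centroid of $U\triangleq\{q\in Q\mid\langle q,v\rangle\ge1\}$, and compute $t(p)$.

*Step 3:* If $\langle p,t(p)\rangle\le\langle p,c\rangle$, return $(P,\,y+v/(2h))$ and $p$.

*Step 4:* Replace $P$ by $co(P\cup\{t(p)\})$ and go to Step 1. ■

A single run may use many contact points. We show that all but $O(d)$ of them are paid for by a decrease of $\log|(P-y)^\circ|$, which is the universal barrier of Nesterov and Nemirovskii [21].

**Proposition 3.1:** Subprocedure 3.1 terminates. If it uses $k$ contact points and returns $(P',y')$, then $y'$ is interior to $P'$ and

$$|(P'-y')^\circ|\le 8^d(1-1/e)^{k-1}|(P-y)^\circ|. \tag{3.1}$$

**Proof:** Consider any polytope $P'$ reached in the run, with corresponding value $h'$. Put $\bar h\triangleq\max\{h',2\}$, $y'\triangleq y+v/(2\bar h)$ and $Q'\triangleq(P'-y')^\circ$. Both returns have this form. By the bipolar theorem $y+v/\bar h\in P'$, so $y'$ is interior to $P'$.

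For $q\in Q'$ let $\sigma\triangleq\max_{x\in P'}\langle q,x-y\rangle\ge0$. Then $\sigma-\langle q,v\rangle/(2\bar h)\le1$ and $\langle q,v\rangle\le\bar h\sigma$. Therefore

$$Q'\subset2(P'-y)^\circ,\qquad \langle q,v\rangle\ge-2\bar h\quad\text{for }q\in Q'. \tag{3.2}$$

This settles the case $k=0$.

Let $P_j,Q_j,h_j,U_j$ be the values at the $j$-th call of $t$, and suppose $P'\supset P_j$. Then $h_j\ge\bar h$. Choose $q_j\in Q_j$ with $\langle q_j,v\rangle=h_j$. By (3.2), for $q\in Q'$ the point $\frac34q_j+\frac18q$ lies in $Q_j$, and its inner product with $v$ is at least $h_j/2>1$. Hence

$$|U_j|\ge8^{-d}|Q'|. \tag{3.3}$$

Whenever Step 4 is reached, $\langle p,t(p)-y\rangle>\langle p,v\rangle\ge1$. The new constraint on $Q$ therefore removes the centroid of $U$, and Theorem 2.1 gives

$$|U_j|\le(1-1/e)^{j-1}|(P-y)^\circ|. \tag{3.4}$$

Since $P'-y'\subset[-2,2]^d$, the set $Q'$ contains $\{q\mid\|q\|_1\le1/2\}$, so

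$$|Q'|\ge1/d!. \tag{3.5}$$

Taking $P'=P_j$ in (3.3)–(3.5) bounds $j$. Taking $j=k$ and the returned $P'$ gives (3.1). ■

**Theorem 3.2:** Consider any problem, with a minimizer $x^*$. Let $\delta\in(0,1)$ and $K=\lceil4d\log(2d/\delta)\rceil$. Then Algorithm 3.1 is feasible, uses at most $K$ evaluations and $O(n^2\log(2n/\delta))$ contact points, and outputs $\hat x$ with

$$f(\hat x)\le\max_{x\in C}f(x^*+\delta(x-x^*)). \tag{3.6}$$

In particular, for $\varepsilon\in(0,1)$ it finds $\varepsilon$-solutions of normalized problems with $O(n^2\log(2n/\varepsilon))$ contact points.

**Proof:** Feasibility follows from $y\in P\subset C$.

Let $\Delta\triangleq\max\{\|y-c\|_S,1/12\}$. Initially $\Delta\le\sqrt{3d}$. An iteration without a cut multiplies $\Delta$ by $3/4$. Moving $y$ toward $c$ never increases $\Delta$, so by (2.1) an iteration with a cut multiplies it by at most $350$. As $\Delta\ge1/12$, the subprocedure is run $J=O(K)$ times.

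Let these runs use $N$ contact points in all. The polar of $P_0$ about its centroid has volume $(d+1)^{d+1}/d!$. Multiplying the inequalities (3.1) and using (3.5), we obtain

$$1\le8^{dJ}(1-1/e)^{N-J}(d+1)^{d+1}.$$

Hence $N=O(dK)$.

If Step 2 finds a zero gradient, then $y$ is a minimizer. Otherwise the final $S$ satisfies

$$|S|\le(3/4)^K2^d<\delta^d/d!\le\delta^d|C|.$$

So some $z\in x^*+\delta(C-x^*)$ has been cut off. The cuts of Step 3 remove no point of $C$. Thus $\langle\nabla f(y),z-y\rangle>0$ at some evaluated $y$, and pseudo-convexity gives $f(y)\le f(z)$. This proves (3.6). For a normalized problem take $\delta=\varepsilon/4$. ■

**Remark 3.3:** For a normalized problem with known convex $f$, a standard dual argument (compare [8]) needs only $O(n\log(2/\varepsilon))$ contact points. Indeed,

$$\min_Cf=\max_{\|p\|\le1}\Big\{\min_{x\in\mathbf B}\,[f(x)-\langle p,x\rangle]+\min_{x\in C}\langle p,x\rangle\Big\}.$$

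The maximand is concave and 4-Lipschitz, and one contact point gives its value and a supergradient. The center of gravity method [7] maximizes it to accuracy $\varepsilon$ within the stated number of calls. The run would be the same if $C$ were replaced by the hull of the contact points received. Hence a minimizer of $f$ on that hull is an $\varepsilon$-solution. ■

## 4. PROBLEM MODEL

All our hard problems come from one model. The cost has a small well, surrounded by a nearly flat region whose slope enforces a sequence of tests, one after another.

**Definition 4.1:** A *tree of tests* is a finite rooted tree, with all leaves at depth $T\ge1$, together with

- a convex Lipschitz function $g_\nu:\mathbb R^n\to\mathbb R$, the *test*, for each node $\nu$;
- a closed set $R_\nu$ for each node other than the root, the sets of distinct siblings being disjoint;
- a point $x_\kappa\in\mathbf B$ for each leaf $\kappa$. ■

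Write $\kappa_0,\dots,\kappa_T=\kappa$ for the branch from the root to $\kappa$. For $r\in(0,1]$, let $B_\kappa$ be the closed ball of radius $r$ about $x_\kappa$, and define

$$W_\kappa(x)\triangleq-\frac{r^2}{16}\max\{0,\,1-\|x-x_\kappa\|^2/r^2\}^2, \tag{4.1}$$

$$A_\kappa\triangleq\{x\in\mathbf B\mid\text{for each }i<T,\ \max_{j\le i}g_{\kappa_j}(x)\ge3\text{ or }x\in R_{\kappa_{i+1}}\}. \tag{4.2}$$

The gradient of $W_\kappa$ is $\frac12$-Lipschitz and has norm at most $\frac14$. The set $A_\kappa$ is compact.

**Proposition 4.1:** There are smooth functions $F$ and $F_\kappa$ on $\mathbb R^n$, with gradients and Hessians of norm at most $1/2$, such that:

(i) If $x\in\mathbf B$, $\kappa_i=\kappa'_i$ and $\max_{j\le i}g_{\kappa_j}(x)\ge3$, then $F_\kappa=F_{\kappa'}$ near $x$.

(ii) $F=F_\kappa$ on a neighborhood of $A_\kappa$.

(iii) Let $X$ be convex with $x_\kappa\in X$, and let all $g_{\kappa_i}\le3/2$ on $X\cap B_\kappa$. Then $f_\kappa\triangleq W_\kappa+F_\kappa$ is pseudo-convex on $X$, and $f_\kappa\ge f_\kappa(x_\kappa)+r^2/16$ outside $B_\kappa$.

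**Proof:** Choose $M\ge10$ so that every test is at most $M/2$ on the ball of radius 3. The function

$$G_\kappa(x)\triangleq\max\Big\{\|x-x_\kappa\|,\ \max_{0\le j\le T}M^{T+1-j}(g_{\kappa_j}(x)-2)\Big\}$$

is convex and Lipschitz. Choose $\tau\in(0,1/2]$ so that no test varies by more than $1/2$ over a distance $2\tau$. Let $F_\kappa$ be the convolution of $G_\kappa$ with a fixed smooth radial probability density supported in the ball of radius $\tau$. It is convex, with bounded first and second derivatives.

(i) Suppose $g_{\kappa_j}(x)\ge3$ with $j\le i$. Within distance $2\tau$ of $x$, the $j$-th term of $G_\kappa$ is at least $M^{T+1-j}/2$. It dominates all later terms and the distance term. The same holds for $\kappa'$, so $G_\kappa=G_{\kappa'}$ there.

(ii) Let $x\in A_\kappa\cap A_{\kappa'}$ with $\kappa\ne\kappa'$, and let $i$ be the last index with $\kappa_i=\kappa_i'$. Since $x$ cannot lie in both $R_{\kappa_{i+1}}$ and $R_{\kappa'_{i+1}}$, (i) applies at $x$. By compactness, there is an $\eta>0$ such that any two $F_\kappa,F_{\kappa'}$ agree on the intersection of the open $\eta$-neighborhoods of $A_\kappa$ and $A_{\kappa'}$. They therefore define one smooth function on the union of these neighborhoods. To get $F$, multiply it by a smooth cutoff with compact support in that union, equal to 1 near $\bigcup_\kappa A_\kappa$.

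(iii) Write the convolution of the norm as $\phi(\|x\|)$. For $n\ge2$, which is all we use, this function is strictly convex, so $\phi'>0$ on $(0,\infty)$. We have $F_\kappa(x)\ge\phi(\|x-x_\kappa\|)$ everywhere, with equality near $X\cap B_\kappa$.

The function $W_\kappa$ is nondecreasing in $\|x-x_\kappa\|$ and constant outside $B_\kappa$. It follows that, on $X$, $W_\kappa$ is a nondecreasing function of $F_\kappa$, and $\nabla f_\kappa$ is a positive multiple of $\nabla F_\kappa$. So for $x,y\in X$ with $\langle\nabla f_\kappa(x),y-x\rangle\ge0$, convexity gives $F_\kappa(y)\ge F_\kappa(x)$, and hence $f_\kappa(y)\ge f_\kappa(x)$. The last assertion holds because $x_\kappa$ minimizes $F_\kappa$.

Finally, multiply $F$ and all the $F_\kappa$ by one small positive constant. This gives the derivative bounds and preserves the arguments above. ■

Call $r$ *admissible* if, for every leaf $\kappa$, all tests on its branch are at most $3/2$ on $B_\kappa$, and $B_\kappa\subset R_{\kappa_i}$ for $1\le i\le T$. The balls $B_\kappa$ are then disjoint.

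**Proposition 4.2:** Let $r$ be admissible and $f\triangleq F+\sum_\kappa W_\kappa$. If $C$ is convex and compact and $x_\kappa\in C\subset A_\kappa$, then $f$, $C$ and any contact map form a normalized problem. For $\varepsilon<r^2/16$, all its $\varepsilon$-solutions lie in $B_\kappa$.

**Proof:** The derivative bounds follow from the disjointness of the balls. Let $\kappa'\ne\kappa$, and let $i$ be their last common index. A point of $A_\kappa\cap B_{\kappa'}$ would lie in both $R_{\kappa_{i+1}}$ and $R_{\kappa'_{i+1}}$, so there is none. Thus $f=f_\kappa$ near $C$, and Proposition 4.1(iii) applies. ■

## 5. LOWER BOUNDS

A point near the center of a simplex needs many vertices to represent it. This is the basis of the bounds in [12,13]. We make the algorithm pay this price again at each level of a tree. A recurring cost of a related kind is used for online problems in [14].

Let $m\triangleq\lfloor n/3\rfloor$, $\Lambda\triangleq1000$ and $b\triangleq\lfloor m/\Lambda\rfloor$. Write $x=(\lambda,z)\in\mathbb R^m\times\mathbb R^{n-m}$. Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$, with mean $\bar e$.

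Each leaf will be given its own vector $z(\kappa)$, padded with zeros, with $\|z(\kappa)\|^2\le2$. The points $(e_j,z(\kappa))$ are called *atoms*, and they lie *below* each node of the branch of $\kappa$. Put $x_\kappa\triangleq(\bar e,z(\kappa))$. The root test is $\Lambda\|\lambda-\bar e\|_1$. All other tests will be affine, and nonnegative at every atom. An atom is *live* at $\nu$ if $\nu$ is the root or if $g_\nu<\Lambda$ at the atom.

**Proposition 5.1:** Let $x$ be a convex combination of atoms at which both the root test and $g_\nu$ are less than 3. Then any set of atoms, at most $k$ of which are live at $\nu$, has total weight at most $k/m+6/\Lambda$.

**Proof:** The live atoms involve at most $k$ of the $e_j$, so their weight is at most $k/m+\|\lambda-\bar e\|_1$. By Markov's inequality, the others have weight at most $3/\Lambda$. ■

Against deterministic algorithms we use a resisting oracle in the sense of [7].

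**Oracle 5.1**

*Step 0:* Start at the root with an empty list.

*Step 1:* Given $p$, append an atom which maximizes $\langle p,\cdot\rangle$ among the atoms below the current node. Answer with the earliest maximizer in the list.

*Step 2:* If $b$ calls have been answered at the current node, move to one of its children. Go to Step 1. ■

**Proposition 5.2:** Let Oracle 5.1 answer fewer than $Tb$ calls and then descend, without further calls, to a leaf $\kappa$. Suppose that whenever it leaves a node, at most $2b$ listed atoms are live there. Let $C$ be the convex hull of the list and $x_\kappa$. Then:

(i) The answers agree with a contact map for $C$.

(ii) If $x\in C$, $i<T$, and $g_{\kappa_0}(x),g_{\kappa_i}(x)<3$, then $x$ is a convex combination of atoms with weight at least $0.99$ below $\kappa_{i+1}$.

**Proof:** Append $x_\kappa$ to the list and let $t(p)$ be the earliest maximizer. At any call, all later entries lie in the hull of the atoms below the current node, so none improves on the answer given. This proves (i).

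The point $x_\kappa$ is a mean of atoms below $\kappa$. Atoms listed after the oracle leaves $\kappa_i$ lie below $\kappa_{i+1}$. By Proposition 5.1, those listed earlier have weight at most $8/\Lambda<0.01$. ■

**The binary tree.** Let $\theta\triangleq1/100$, let $q\ge1$ be an integer, and let $T\triangleq mq$. A leaf is an $m\times q$ array of signs $s_{kl}$, read row by row, and a node is a prefix. Put

$$v_k\triangleq\sum_{l=1}^qs_{kl}\theta^l,\qquad z(\kappa)\triangleq m^{-1/2}(v_1,v_1^2,\dots,v_m,v_m^2).$$

A node $\nu$ whose last sign is $s_{kl}$ fixes the values $a_1,\dots,a_{k-1}$ of $v_1,\dots,v_{k-1}$, and the partial sum $a_\nu\triangleq\sum_{l'\le l}s_{kl'}\theta^{l'}$. Define

$$g_\nu\triangleq\tfrac14\theta^{-2l-2}(v_k-a_\nu)^2+\theta^{-2q-2}\sum_{k'<k}(v_{k'}-a_{k'})^2, \tag{5.1}$$

$$w_\nu\triangleq1+s_{kl}\theta^{-l}(v_k-a_\nu),\qquad R_\nu\triangleq\{x\mid w_\nu(x)\ge1/2\}. \tag{5.2}$$

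After expanding the squares, we regard both $g_\nu$ and $w_\nu$ as affine functions of $z$. The functions $w$ of two siblings are negatives of each other, so their sets $R$ are disjoint.

At an atom below $\nu$ we have $|v_k-a_\nu|\le2\theta^{l+1}$. Hence $g_\nu\le1$ and $w_\nu\ge0.98$ there. Two sums whose signs first differ in position $l'$ are at least $\theta^{l'}$ apart, so at every other atom $g_\nu\ge\theta^{-2}/4>\Lambda$. Thus an atom is live at $\nu$ exactly when it lies below $\nu$.

If $\pi$ is the parent of $\nu$, then at every atom

$$w_\nu^2\le4g_\pi\quad(l\ge2),\qquad w_\nu^2\le4\quad(l=1). \tag{5.3}$$

All tests have Lipschitz constant at most $2m\theta^{-2q-2}$, and each $w_\nu$ has Lipschitz constant at most $\sqrt m\,\theta^{-q}$. Hence $r\triangleq\theta^{2q+2}/(4m)$ is admissible.

Given $\varepsilon\le n^{-3}$, take the largest $q$ with $r^2/16>\varepsilon$. Since $m^2\le\varepsilon^{-2/3}$, this inequality holds whenever $\theta^{4q+4}>256\,\varepsilon^{1/3}$. So for large $n$,

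$$T=\Omega(n\log(1/\varepsilon)). \tag{5.4}$$

**Theorem 5.3:** For large $n$ and $0<\varepsilon\le n^{-3}$, there is a function $f$ with the following property. Every deterministic algorithm which finds $\varepsilon$-solutions of all normalized problems with this cost $f$ needs $\Omega(n^2\log(1/\varepsilon))$ contact points.

**Proof:** Take the function of Proposition 4.2 for the binary tree. Suppose an algorithm uses at most $N<Tb$ contact points. Run it against Oracle 5.1 until it halts or requests call $N+1$.

Let the oracle always move to a child with the fewest listed atoms below it. By induction, at most $b$ listed atoms are live when a node is entered, and at most $2b$ when it is left. At the end the oracle is not at a leaf, and the bound $2b$ persists along every further descent. Choose any leaf $\kappa$ below the current node, and let $C$ be as in Proposition 5.2.

We claim that $C\subset A_\kappa$. Let $x\in C$ and $i<T$ satisfy $\max_{j\le i}g_{\kappa_j}(x)<3$, and put $\nu\triangleq\kappa_{i+1}$. In the representation of Proposition 5.2(ii), the weighted mean of $w_\nu^2$ is at most 12, by (5.3). Applying the Cauchy-Schwarz inequality to the atoms not below $\nu$ gives

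$$w_\nu(x)\ge0.99\cdot0.98-\sqrt{0.01\cdot12}>1/2 .$$

So $x\in R_\nu$, as claimed.

By Proposition 4.2, each choice of $\kappa$ gives a normalized problem consistent with the run. The algorithm must therefore have halted, with its output in $B_\kappa$. But there are at least two choices of $\kappa$, and their balls are disjoint. Hence $N\ge Tb$, and (5.4) completes the proof. ■

The next result uses the stronger definition of pseudo-convexity adopted in [1].

**Theorem 5.4:** Let $n$ be large and $0<\varepsilon\le n^{-3}$. On the class of normalized problems whose costs are pseudo-convex on $\mathbb R^n$, every feasible randomized algorithm which finds $\varepsilon$-solutions needs $\Omega(n^2\log(1/\varepsilon))$ contact points.

**Proof:** Use the binary tree. Let $C$ be the hull of all atoms, with a fixed contact map whose values are atoms. Draw $\kappa$ uniformly and let $f=f_\kappa$. By Proposition 4.1(iii) with $X=\mathbb R^n$, this problem is in the class. Fix the random outcome of an algorithm using at most $N$ contact points.

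Each evaluation point, and the output, lies in the hull $P$ of the contact points already received. Indeed, replacing $C$ by $P$ gives a problem in the class with the same history (compare [14, Lemma 4.6]).

For the analysis, disclose the branch gradually. Begin with $i=0$. After each call, increase $i$ as long as $i<T$ and more than $m/2$ received atoms lie below $\kappa_i$.

While $i<T$, every $x\in P$ has $g_{\kappa_0}(x)\ge3$ or $g_{\kappa_i}(x)\ge3$. Otherwise Proposition 5.1 would give $1\le1/2+6/\Lambda$. Such an $x$ is outside $B_\kappa$, so it is not an $\varepsilon$-solution. Moreover, by Proposition 4.1(i), $f$ near $x$ is determined by $\kappa_i$. Thus success requires reaching $i=T$. Until then the run depends only on the disclosed signs, and the remaining signs are independent and uniform.

An atom received when $i=i_0<T$ lies below $\kappa_{i_0+l}$ with conditional probability at most $2^{-l}$. Count the pairs consisting of such an atom and an index $i\ge i_0$ for which it lies below $\kappa_i$. Their expected number is at most $2N$. Reaching $i=T$ requires more than $Tm/2$ pairs. The average success probability is therefore at most $4N/(Tm)$, so $N\ge Tm/8$. ■

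The proof also allows exact line searches in $P$ and exact minimization over $P$, since the disclosed signs determine $f$ on all of $P$.

**Theorem 5.5:** Let $n$ be large. Every deterministic algorithm which finds $10^{-10}$-solutions of all normalized problems, with at most $e^{n/30}$ evaluations, needs $\Omega(n^2/\log n)$ contact points.

**Proof:** There are at least $e^{k/8}$ unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/2$. Indeed, for a maximal such family the caps $\{u\mid\langle a,u\rangle\ge1/2\}$ cover the sphere, and each has measure at most $e^{-k/8}$ [22, Lemma 2.2]. Call the members of a fixed such family *words*. Distinct words are at least 1 apart.

Let $k\triangleq\lceil16\log n\rceil$ and $T\triangleq\lfloor m/k\rfloor+1$. A leaf consists of words $a_1,\dots,a_{T-1}\in\mathbb R^k$ and a word $a_T\in\mathbb R^m$. Put

$$z(\kappa)\triangleq(a_1/\sqrt T,\dots,a_{T-1}/\sqrt T,\ a_T),$$

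and let $z_i$ denote the $i$-th block of $z$ with this scaling undone. For a node of depth $i$ with last word $a$, set

$$g_\nu\triangleq2\Lambda(1-\langle a,z_i\rangle),\qquad R_\nu\triangleq\{x\mid\|z_i-a\|\le1/3\}.$$

An atom is live at $\nu$ exactly when its $i$-th word is $a$. Let $r\triangleq1/(8\Lambda)$, so that $r^2/16>10^{-10}$.

Suppose the algorithm uses fewer than $(T-1)b$ contact points. Answer these by Oracle 5.1, and answer evaluations by the function $F$, until it halts or tries to exceed either budget. At each descent, including those after the run, choose a word which no listed atom has in that position. This is possible because there are at least $n^2$ words. At most $b$ listed atoms are then live at each node when it is left.

Choose the last word $a_T$ so that, in addition, $B_\kappa$ contains neither an evaluation point nor the output. Each such point excludes at most one word, and $e^{m/8}>e^{n/30}+n^2+1$ for large $n$.

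Let $C$ be as in Proposition 5.2 and let $f\triangleq F+W_\kappa$. These are consistent with the run. In Proposition 5.2(ii) we have $\|z_{i+1}-a_{i+1}\|\le0.02$, so $C\subset A_\kappa$ and $f=f_\kappa$ near $C$.

Let $x\in C\cap B_\kappa$ have weight $\alpha$ on the list and $1-\alpha$ on $x_\kappa$. Then

$$1-r\le\langle a_T,z_T\rangle\le1-\alpha/2,$$

so $\alpha\le2r$. The tests on the branch vanish at $x_\kappa$ and are at most $4\Lambda$ at atoms. They are therefore at most $8\Lambda r=1$ at $x$.

By Proposition 4.1(iii) with $X=C$, we have a normalized problem whose $10^{-10}$-solutions all lie in $B_\kappa$. On this problem the algorithm either exceeds a budget or fails. ■

## 6. CONCLUSION

At accuracies $\varepsilon\le n^{-3}$ and for large $n$, the deterministic complexity of normalized problems **P** is $\Theta(n^2\log(1/\varepsilon))$ contact points. The same order holds for feasible randomized algorithms, under either definition of pseudo-convexity. A linear rate of the kind sought in [1] is thus available with no curvature or polyhedrality assumption.

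Two gaps remain. For unrestricted randomized algorithms at $\varepsilon\le n^{-40}$, our bounds differ by the factor $\log(1/\varepsilon)$. At fixed accuracy, the deterministic bounds differ by $\log^2n$. It would also be useful to replace the centroids in Algorithm 3.1 by centers that are cheap to compute.

## APPENDIX: Unrestricted randomized algorithms

Oracle 5.1 adapts to the queries, so it says nothing about randomized algorithms. Here we use a random set, in which the name of each node is the sum of $m$ pieces stored at different extreme points.

**Theorem A.1:** For large $n$ there is a function $f$ with the following property. Every randomized algorithm which finds $n^{-40}$-solutions of all normalized problems with this cost $f$ needs $\Omega(n^2)$ contact points.

**Proof:** *The tree.* Now let $m\triangleq\lfloor n/11\rfloor$, $\Sigma\triangleq\{0,\dots,m\}^8$ and $L\triangleq(m+1)^8$. Label the vertices of a regular $L$-gon on the unit circle as $u_s$, $s\in\Sigma$. Let $D$ be its inscribed disk, of radius $\rho\triangleq\cos(\pi/L)$. Any linear function exceeds its maximum over $D$ at no more than one vertex.

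Use coordinates $\lambda\in\mathbb R^m$ and $\omega_i\in\mathbb R^8$, $z_i\in\mathbb R^2$ for $1\le i\le m$. The point of $\mathbb R^n$ which they represent is this list divided by $m$ and padded with zeros. All points used below then lie in $\mathbf B$.

The leaves are $\kappa=(s_1,\dots,s_m)\in\Sigma^m$. The point $x_\kappa$ has $\lambda=\bar e$, $\omega_i=s_i/m$ and $z_i=u_{s_i}$. The root test is $20m\|\lambda-\bar e\|_1$. A node of depth $i$ with last entry $s$ has

$$g_\nu\triangleq20m\,\frac{1-\langle u_s,z_i\rangle}{1-\rho},\qquad R_\nu\triangleq\Big\{x\ \Big|\ \|\omega_i-s/m\|_\infty\le\frac1{3m}\Big\}.$$

The tests on a branch vanish at its point $x_\kappa$. Since $1-\rho\ge2/L^2$, they have Lipschitz constant at most $n^{18}$. So $r=n^{-19}$ is admissible, and $r^2/16>n^{-40}$. Take $f$ from Proposition 4.2.

*The set.* Draw independent uniform $\eta_{ij}\in\{0,1\}^8$ for $1\le i,j\le m$, and define $\kappa$ by $s_i\triangleq\sum_j\eta_{ij}$. For $0\le i\le m$, let $C_{ij}$ be the product set given by $\lambda=e_j$ and

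$$z_l=u_{s_l}\ \ (l\le i),\qquad z_l\in D\ \ (l>i),$$

$$\omega_l=\eta_{lj}\ \ (l\le i+1),\qquad\omega_l\in[0,1]^8\ \ (l>i+1).$$

Let $C\triangleq co\bigcup_{i,j}C_{ij}$. The contact map takes the lexicographically first $(i,j)$ attaining the maximum, and then the maximizer of least norm in $C_{ij}$.

The point $x_\kappa$ is the mean of the singletons $C_{mj}$, so it lies in $C$. Suppose $x\in C$, $i<m$ and $g_{\kappa_0}(x),g_{\kappa_i}(x)<3$. By Markov's inequality, $x$ has weight at most $3/(20m)$ on the sets $C_{i'j}$ with $i'<i$. Hence $\omega_{i+1}$ is within $3/(20m)$ of $\sum_j\lambda_j\eta_{i+1,j}$ in the maximum norm. By the root test, this sum is within $3/(20m)$ of $s_{i+1}/m$. Thus $C\subset A_\kappa$, and a successful output must lie in $B_\kappa$.

*The simulation.* Fix the random outcome of an algorithm using at most $N\le m^2/4096$ contact points. We simulate up to $N$ calls in stages $i=0,\dots,m-1$, stopping if stage $m$ is reached. At stage $i$, rows $1,\dots,i$ of $(\eta_{lj})$ are exposed, together with fewer than $m/2$ entries of row $i+1$. We answer a query $p$ using only the sets $C_{i'j}$ with $i'\le i$.

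To do so, compute for each unexposed $j$ the largest value of $\max_{C_{ij}}\langle p,\cdot\rangle$ over the 256 possibilities for $\eta_{i+1,j}$. Expose entries in decreasing order of this value, breaking ties by increasing $j$, until one attains its largest value or the row is exhausted. The remaining entries cannot affect the answer. This search exposes at most 256 entries in expectation. If at least $m/2$ entries of the row are now exposed, expose the rest and increase $i$. Unexposed entries remain independent and uniform throughout.

Reaching stage $m$ requires the searches to expose at least $m^2/2$ entries. By Markov's inequality, this has probability at most $1/8$.

At stage $i$, each $s_l$ with $l>i$ has more than $m/2$ unexposed summands. A sum of $k$ fair bits takes any given value with probability at most $k^{-1/2}$. So $s_l$ takes any given value with conditional probability at most $16/m^4$.

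The simulated answer is the true one unless, for some $l>i$, the $z_l$-component of $p$ is larger at $u_{s_l}$ than on all of $D$. Indeed, in the absence of such an $l$, no $C_{i'j}$ with $i'>i$ improves on $C_{ij}$. For each $l$ at most one value of $s_l$ has this effect. Hence some simulated answer is wrong with probability at most $16N/m^3$.

Finally, an output made before stage $m$ lies in at most one of the disjoint balls, so it lies in $B_\kappa$ with probability at most $16/m^4$. The average success probability is therefore at most

$$1/8+16N/m^3+16/m^4<1/2 .\qquad ■$$
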